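# Optimal Safety Bounds for Convex Stochastic Difference Inclusions using Concave Barrier Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider stochastic difference inclusions whose set-valued map has a convex graph and leaves the state space invariant. Suppose that a nonnegative concave barrier function does not increase when the random input is replaced by its mean, is at most $\delta$ on the initial set, and is at least $\Delta$ on the unsafe set. For independent and identically distributed (i.i.d.) inputs, Ghanbarpour and Sankaranarayanan bounded the worst-case probability of reaching the unsafe set by $\delta/\Delta$.

In this paper, we find the best bound that these hypotheses allow for each input law. It is $o(\delta/\Delta)$ as $\Delta/\delta\to\infty$ for every fixed law with a finite mean, and at most $e^{1-\Delta/\delta}$ for log-concave laws. We also remove independence: for arbitrarily dependent inputs with a common mean in the interior of the input set, the optimal distribution-free bound is $\min\{1,\ln\frac{\Delta}{\Delta-\delta}\}$. The proofs rest on a pathwise comparison of the barrier function with a scalar linear system, and on planar inclusions for which the comparison loses nothing.

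## 1 Introduction

A stochastic difference inclusion $x^+\in G(x,v)$ describes a system that faces both chance and an adversary. Chance supplies the input $v$, and the adversary picks the successor from the set $G(x,v)$. The safety question asks how likely it is that the inputs admit some trajectory into an unsafe set $X_u$. Since that trajectory may depend on the whole input sequence, the usual one-step supermartingale argument does not apply directly.

Ghanbarpour and Sankaranarayanan [10] overcame this difficulty for maps $G$ with convex graph. Their certificate is a concave function $B\ge0$ with $B\le\delta$ on the initial set, $B\ge\Delta$ on $X_u$, and
$$\sup_{x^+\in G(x,\bar v)}B(x^+)\le B(x)\qquad\text{for all }x\notin X_u,\tag{1}$$
where $\bar v$ is the mean input. Their main theorem states that, for i.i.d. inputs, the probability of ever reaching $X_u$ is at most $1/t$, where $t=\Delta/\delta$. Condition (1) is attractive because checking it requires no integration.

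In this paper, we determine how much this certificate proves. We first show that the value of $B$ along every trajectory is dominated by a scalar process that is affine in the inputs and has deterministic coefficients. We then show that each such process is realized, over any finite horizon, by a convex inclusion in the plane. The worst case over all convex systems thus becomes a question about weighted sums. Our main result, Theorem 20, draws the following conclusions for convex inclusions with an invariant state space and a mean input interior to the input set.

- For i.i.d. inputs with law $\mu$, the optimal bound is a function $\Psi_\mu(t)$, which we characterize exactly and estimate from both sides by the tails of $\mu$. It satisfies $\Psi_\mu(t)\le1/t$ and $t\Psi_\mu(t)\to0$.
- If $\mu$ is log-concave, then $\Psi_\mu(t)\le e^{1-t}$. If the input set is an interval and $\mu$ is uniform on it, then $\Psi_\mu(t)=1-t/2$ for $4/3\le t\le2$.
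- For arbitrarily dependent inputs with a common mean, the bound $\min\{1,\ln\frac t{t-1}\}$ holds. If each input is log-concave and $t\ge2$, the bound $e^{1-t}$ holds. Both are optimal for their classes of inputs.
- If the input set is symmetric about the mean and $t>2$, the unsafe set cannot be reached at all.

For example, a certificate with $t=10$ gives the bound $0.1$ in [10]. The same certificate gives $1.24\times10^{-4}$ for log-concave inputs, whatever their dependence. Optimality always refers to the class of systems that admit a certificate with the given levels; an individual system may be safer.

### 1.1 Related Work

Barrier bounds for stochastic systems go back to Kushner [11] and Prajna et al. [15], and rest on Ville's inequality [20]. Xue [21], Xue and Ong [22], and Abate et al. [2] prove converse and completeness theorems for Markov models. Takisaka et al. [19] treat programs with nondeterminism, and Abate et al. [1] treat open-loop adversarial switching. These certificates involve expectations under the full transition law. The completeness results assert that some certificate is accurate, whereas we ask what follows from a given certificate that was checked only at the mean.

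The closest work is [10], from which we take the model, condition (1), and the observation that a convex graph propagates concavity along trajectories. Cosner et al. [7] also pass from expectations to means, using Jensen's inequality. Exponential safety bounds are obtained by Cosner et al. [6] and Lin and Egerstedt [12]. They hold over finite horizons and assume bounded jumps and conditional variances, or sub-Gaussian increments, of the barrier process. We assume nothing about these increments. Yang [23] and Loureiro and Cunis [13] handle moment information by dynamic programming and moment relaxations.

In probability theory, de la Peña et al. [8] account for the slack in Ville's inequality, and Blier-Wong and Wang [5] improve Markov's inequality under shape constraints such as log-concavity. Several of our tools are classical. These are supergradient cuts as in multistage convex programming [14], comparison with the exponential law [3], maximal bounds through convex functions [4], excessive functions [9], and the mixing of tails used in risk aggregation [17]. To our knowledge, the exact reduction in Lemmas 10 and 11 and the resulting optimal safety bounds are new.

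**Notation.** We write $z_+=\max\{z,0\}$ and $\overline{\mathbb N}=\mathbb N\cup\{\infty\}$. The Euclidean inner product and norm are $\langle\cdot,\cdot\rangle$ and $|\cdot|$. The arrow $\rightrightarrows$ marks a set-valued map, and $\mathcal I_A$ is the indicator of $A$. Time indices start at $0$, and empty sums are zero.

## 2 Preliminaries

This section fixes the model and the reach probability, and introduces the affine functions in terms of which the bounds are expressed.

### 2.1 Convexity Notions

**Definition 1 (Convex Set-valued Map).** A set-valued map $F$ is *convex* if $\{(z,z'):z'\in F(z)\}$ is a convex set.

**Definition 2 (Log-concave Law).** A probability law $\mu$ on $\mathbb R^m$ is *log-concave* if $\mu(\theta A+(1-\theta)C)\ge\mu(A)^\theta\mu(C)^{1-\theta}$ for all compact sets $A,C$ and all $\theta\in(0,1)$.

Every law with a log-concave density has this property [16]. Examples are Gaussian laws, exponential laws, and uniform laws on convex bodies.

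We use two standard facts. A finite concave function has a supergradient at each interior point of its domain [18, Theorem 23.4]. A nonnegative submartingale $(Z_k)$ satisfies Doob's inequality $z\,\mathbb P(\max_{k\le N}Z_k\ge z)\le\mathbb E[Z_N]$ for $z>0$.

### 2.2 Stochastic Difference Inclusion

We study the system
$$\Sigma:\quad x^+\in G(x,v),\qquad x\in\mathcal X\subseteq\mathbb R^n,\quad v\in\mathcal V\subseteq\mathbb R^m.$$

**Assumption 3.** The sets $\mathcal X$ and $\mathcal V$ are convex, and $\mathcal V$ is Borel. The map $G:\mathcal X\times\mathcal V\rightrightarrows\mathcal X$ is convex and has nonempty values.

**Assumption 4.** The inputs $v_0,v_1,\dots$ are integrable random vectors in $\mathcal V$ with a common mean $\bar v\in\operatorname{int}\mathcal V$.

Independence is assumed only where stated. For inputs with a common law $\mu$, the interior condition is no restriction. Intersect $\mathcal V$ with the affine hull of the support of $\mu$, and take coordinates in that hull. The mean is then interior, since a supporting hyperplane through it would carry all of $\mu$.

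**Remark 5.** In [10], the map $G$ is also required to be upper semicontinuous, locally bounded, closed-valued and measurable. We do not need these properties. That $G$ maps into $\mathcal X$ is implicit in [10], where $B$ is defined only on $\mathcal X$, and neither theorem holds without it. Indeed, take $\mathcal X=[0,\infty)$, $B(x)=x$, and $x^+=x+v$ with $v$ uniform on $[-1,1]$. From $x_0=0$, the level $1/2$ is reached in one step with probability $1/4$, however small $\delta$ is.

### 2.3 Probabilistic Reachability and Safety

Fix an initial set $X_o\subseteq\mathcal X$ and an unsafe set $X_u\subseteq\mathcal X$.

**Definition 6 (Reach Probability).** A *trajectory* driven by $v_0,\dots,v_{k-1}$ is a sequence $x_0,\dots,x_k$ with $x_{j+1}\in G(x_j,v_j)$ for $j<k$. For $N\in\overline{\mathbb N}$, let $P_N(x_0)$ be the outer probability that some trajectory from $x_0$ has $x_k\in X_u$ at a finite time $k\le N$.

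This is the quantity bounded in [10]. We always compare the event with measurable events, so its own measurability plays no role.

### 2.4 Affine Functions of the Input

Define
$$\mathcal A=\{y:\mathbb R^m\to\mathbb R\text{ affine}:\ y\ge0\text{ on }\mathcal V,\ y(\bar v)=1\},\qquad\kappa=\sup_{y\in\mathcal A}\,\sup_{v\in\mathcal V}y(v)\in[1,\infty].$$
The constant $1$ belongs to $\mathcal A$, and $\mathbb E[y(v_k)]=1$ for all $y\in\mathcal A$. Fix $\varepsilon>0$ such that $\mathcal V$ contains the closed ball of radius $\varepsilon$ about $\bar v$.

**Lemma 7.** *The following statements hold.*

1. *Every $y\in\mathcal A$ is Lipschitz with constant $1/\varepsilon$.*
2. *If $\mathcal V$ is symmetric about $\bar v$, then $\kappa\le2$. If $\mathcal V=\mathbb R^m$, then $\kappa=1$.*
3. *If $v$ has a log-concave law on $\mathcal V$ with mean $\bar v$, then $\mathbb E[(y(v)-s)_+]\le e^{-s}$ for all $y\in\mathcal A$ and $s\ge0$.*

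**Proof.** Item 1 follows from $y\ge0$ on the ball. For item 2, note that $y(v)+y(2\bar v-v)=2$, and that an affine function nonnegative on $\mathbb R^m$ is constant.

For item 3 we use the classical crossing argument [3]. By inner regularity, the inequality in Definition 2 extends to half-spaces. Hence $F(z)=\mathbb P(y(v)\ge z)$ is log-concave, with $F(0)=1$ and $\int_0^\infty F=1$. The function $\ln F(z)+z$ is concave and vanishes at $0$, so $J=\{z\ge0:F(z)\ge e^{-z}\}$ is an interval containing $0$. If $s\in J$, then $\int_s^\infty F=1-\int_0^sF\le e^{-s}$. If $s\notin J$, then $F(z)<e^{-z}$ for all $z\ge s$, and the same bound holds. Finally, $\int_s^\infty F=\mathbb E[(y(v)-s)_+]$. ∎

## 3 Concave Barrier Functions

In this section, we reduce the safety problem to a scalar one. We allow contraction and drift in the barrier condition, since the argument is the same. Throughout, $0<\delta<\Delta$, $\alpha\in(0,1]$ and $\beta\ge0$.

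**Definition 8 (Barrier Function).** A *concave candidate* is a concave function $B:\mathcal X\to[0,\infty)$ with $B\le\delta$ on $X_o$ and $B\ge\Delta$ on $X_u$. It is an *$(\alpha,\beta)$-barrier function* if
$$\sup_{x^+\in G(x,\bar v)}B(x^+)\le\alpha B(x)+\beta\qquad\text{for all }x\in\mathcal X.\tag{2}$$

**Definition 9 (Comparison Process).** A *schedule* is a deterministic sequence of weights $w_k\ge0$ and functions $y_k\in\mathcal A$ for which the numbers
$$r_0=\delta,\qquad r_{k+1}=\alpha r_k+\beta-w_k$$
are all nonnegative. Its *comparison process* is
$$M_k=r_k+S_k,\qquad S_k=\sum_{j<k}\alpha^{k-1-j}w_j\,y_j(v_j).\tag{3}$$

Equivalently, $M_0=\delta$ and
$$M_{k+1}=\alpha M_k+\beta+w_k\big(y_k(v_k)-1\big).\tag{4}$$
One may view $r_k$ as a budget and $w_k$ as a stake on the next input. The stakes are fixed in advance, so winnings are never staked again. This restriction is the source of the improvement over Ville's inequality.

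**Lemma 10 (Comparison).** *Consider the system $\Sigma$ under Assumption 3, with $\bar v\in\operatorname{int}\mathcal V$. Let $B$ be an $(\alpha,\beta)$-barrier function, and let $x_0\in X_o$. Then there is a schedule such that*
$$B(x_k)\le M_k(v_0,\dots,v_{k-1})\tag{5}$$
*for all $k$, all $v_0,\dots,v_{k-1}\in\mathcal V$, and all trajectories from $x_0$ driven by these inputs.*

**Proof.** We choose the schedule inductively, with the additional property $\inf_{\mathcal V}w_jy_j=0$ for each $j$. By (3), this property gives $\inf_{\mathcal V^k}M_k=r_k$.

For $k=0$, inequality (5) reads $B(x_0)\le\delta$. Suppose that $(w_j,y_j)_{j<k}$ have been chosen and that (5) holds at time $k$. For $v\in\mathcal V$, let
$$\varphi(v)=\sup\big\{B(x_{k+1})-\alpha M_k(u)-\beta\big\},$$
where the supremum runs over all past inputs $u\in\mathcal V^k$ and all trajectories from $x_0$ driven by $(u,v)$. Such trajectories exist, so $\varphi>-\infty$.

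The admissible tuples $(u,v,x_1,\dots,x_{k+1})$ form a convex set, because $G$ is convex. The expression in braces is concave on this set, because $B$ is concave and $M_k$ is affine. Therefore
$$\varphi(\theta v+(1-\theta)v')\ge\theta\varphi(v)+(1-\theta)\varphi(v'),\qquad 0<\theta<1,\tag{6}$$
with values in $(-\infty,\infty]$.

If the last input is $\bar v$, then (2) and (5) give $B(x_{k+1})\le\alpha M_k(u)+\beta$. Hence $\varphi(\bar v)\le0$. Since $\bar v$ is interior, each $v\in\mathcal V$ admits $v'\in\mathcal V$ and $\theta\in(0,1)$ with $\bar v=\theta v+(1-\theta)v'$. By (6), $\varphi$ is finite and concave on $\mathcal V$.

Let $a$ be a supergradient of $\varphi$ at $\bar v$. Then $\varphi(v)\le\langle a,v-\bar v\rangle$, so every trajectory driven by $(u,v)$ satisfies
$$0\le B(x_{k+1})\le\alpha M_k(u)+\beta+\langle a,v-\bar v\rangle.\tag{7}$$
Put $w_k=\sup_{v\in\mathcal V}\langle a,\bar v-v\rangle$. Taking the infimum over $u$ and $v$ in (7) gives $w_k\le\alpha r_k+\beta$, that is, $r_{k+1}\ge0$.

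If $a=0$, then $w_k=0$ and we take $y_k=1$. Otherwise $w_k>0$, because $\bar v$ is interior, and we take $y_k(v)=1+\langle a,v-\bar v\rangle/w_k$. This function belongs to $\mathcal A$ and has infimum $0$ on $\mathcal V$. In both cases, (4) shows that the right-hand side of (7) is $M_{k+1}$. ∎

The next lemma is the converse. We call a system together with its barrier function *regular planar* if $\mathcal X\subseteq\mathbb R^2$ is closed, $G(x,v)$ is a segment whose endpoints are continuous in $(x,v)$, $B$ is upper semicontinuous, and $X_u$ is closed. Such a pair meets all the regularity requirements of [10].

**Lemma 11 (Realization).** *Fix a convex Borel set $\mathcal V$, a point $\bar v\in\operatorname{int}\mathcal V$, a schedule, and a finite $N$. There is a regular planar system satisfying Assumption 3, with $X_o=\{x_0\}$ and an $(\alpha,\beta)$-barrier function, that has the following property. For every input sequence with $\max_{k\le N}M_k\ge\Delta$, some trajectory from $x_0$ reaches $X_u$ within $N$ steps.*

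**Proof.** The construction is given in Appendix A. ∎

Thus, for any input process and finite $N$, the supremum of $P_N(x_0)$ over convex systems with an $(\alpha,\beta)$-barrier function equals the supremum of $\mathbb P(\max_{k\le N}M_k\ge\Delta)$ over schedules. A first consequence concerns systems in which the noise never dies out.

**Proposition 12.** *Consider the system $\Sigma$ under Assumptions 3 and 4. Let $B$ be an $(\alpha,\beta)$-barrier function with $\alpha<1$, let $x_0\in X_o$, and put $L=\max\{\delta,\beta/(1-\alpha)\}$. If $\Delta>\kappa L$, no trajectory from $x_0$ reaches $X_u$. If each $v_k$ has a log-concave law, then under any dependence between the inputs,*
$$P_N(x_0)\le N e^{1-\Delta/L}\qquad\text{for all finite }N.$$

**Proof.** By (3), $M_k$ is a nonnegative combination of $1,y_0(v_0),\dots,y_{k-1}(v_{k-1})$. Its coefficients sum to $M_k(\bar v,\dots,\bar v)$, which is at most $L$ by (4). Hence $M_k/L$ is bounded by a convex combination of these variables. In particular $M_k\le\kappa L$, and Lemma 10 gives the first claim.

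For the second claim, we may assume $s=\Delta/L-1\ge0$, as the bound is trivial otherwise. Convexity and Lemma 7 give
$$\mathbb P(M_k\ge\Delta)\le\mathbb E[(M_k/L-s)_+]\le e^{-s}.$$
Sum over $k=1,\dots,N$ and apply Lemma 10. ∎

## 4 Concave Supermartingale Barrier Functions

We now turn to the infinite horizon and to the certificate used in the main theorem of [10].

**Definition 13.** A *concave supermartingale barrier function* is a concave candidate that satisfies (1) on $\mathcal X\setminus X_u$.

**Lemma 14.** *If $B$ is a concave supermartingale barrier function, then $\min\{B,\Delta\}$ is a $(1,0)$-barrier function.*

**Proof.** The function $\min\{B,\Delta\}$ is a concave candidate. Outside $X_u$, condition (2) follows from (1). On $X_u$, the function takes its largest possible value $\Delta$, so (2) holds there too. ∎

In the rest of this section, $(\alpha,\beta)=(1,0)$ and $t=\Delta/\delta>1$, and we divide the weights and the comparison process by $\delta$. A schedule then satisfies $\sum_jw_j\le1$. With $Y_j=y_j(v_j)$, we have
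$$M_k=1+\sum_{j<k}w_j(Y_j-1)=r_k+\sum_{j<k}w_jY_j,\qquad r_k=1-\sum_{j<k}w_j.\tag{8}$$
Since $Y_j-1\le(s-1)+(Y_j-s)_+$, it follows that
$$\max_{k\le N}M_k\le s+\sum_{j<N}w_j(Y_j-s)_+\qquad\text{for }s\ge1.\tag{9}$$

### 4.1 Independent Inputs

Let the inputs satisfy Assumption 4 and be i.i.d. with law $\mu$. Define
$$\Psi_\mu(t)=\sup\ \mathbb P\Big(\max_{k\le N}M_k\ge t\Big),\tag{10}$$
where the supremum runs over all finite $N$ and all schedules. This function depends only on $\mu$ and $\mathcal V$. The next three lemmas evaluate it.

**Lemma 15.** *Let $\phi:[0,\infty)\to[0,\infty)$ be convex and nondecreasing, with $\phi(t)>0$. Then*
$$\Psi_\mu(t)\le\frac{1}{\phi(t)}\sup_{y\in\mathcal A}\mathbb E[\phi(y(v_0))].$$
*In particular, $\Psi_\mu(t)\le1/t$. If $\mu$ is log-concave, then $\Psi_\mu(t)\le e^{1-t}$.*

**Proof.** Assume the supremum is finite. By (8), $M_k$ is a convex combination of $1,Y_0,\dots,Y_{k-1}$, so $\mathbb E[\phi(M_k)]$ is at most that supremum. Since $(M_k)$ is a martingale, $(\phi(M_k))$ is a submartingale, and Doob's inequality gives the first claim. For the others, take $\phi(z)=z$, and then $\phi(z)=(z-t+1)_+$ together with Lemma 7. ∎

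Note that $e^{1-t}<1/t$ for every $t>1$. For the exponential law of mean $1$ on $\mathcal V=[0,\infty)$, the choice $w_0=1$, $y_0(v)=v$ gives $\Psi_\mu(t)\ge e^{-t}$. So the exponent cannot be improved.

**Example 16 (Higher Moments).** As observed in [10], a map may become convex when a nonlinear function of the noise is treated as a further input. Let $v=(\xi,\xi^2)$ with $\xi$ standard normal, and let $\mathcal V=\{(p,q):q\ge p^2\}$. Each $y\in\mathcal A$ is a nonnegative quadratic in $\xi$ with mean $1$. It is therefore a convex combination of $1$ and some $(a+b\xi)^2$ with $a^2+b^2=1$. For $0<\theta<1/2$,
$$\mathbb E\,e^{\theta(a+b\xi)^2}=\frac{\exp\big(\theta a^2/(1-2\theta b^2)\big)}{\sqrt{1-2\theta b^2}}\le\frac1{\sqrt{1-2\theta}},$$
because $\theta a^2/(1-2\theta b^2)\le\int_{b^2}^1\theta(1-2\theta u)^{-1}du$. Lemma 15 with $\phi(z)=e^{\theta z}$ and $\theta=(1-1/t)/2$ gives $\Psi_\mu(t)\le\sqrt t\,e^{(1-t)/2}$.

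For a general law, the gain over $1/t$ is governed by the tail function
$$\omega_\mu(t)=\sup_{y\in\mathcal A}\ \sup_{s\ge t}\ s\,\mathbb P(y(v_0)\ge s).$$

**Lemma 17.** *We have $\omega_\mu(t)\to0$ as $t\to\infty$, and*
$$\frac{\omega_\mu(t)}{4t}\le\Psi_\mu(t)\le\frac{16\,\omega_\mu(t/2)}{t}\qquad\text{for }t\ge4.\tag{11}$$

**Proof.** By Lemma 7, every $y\in\mathcal A$ satisfies $y(v_0)\le W:=1+|v_0-\bar v|/\varepsilon$. As $W$ is integrable, $\omega_\mu(t)\le\mathbb E[W\,\mathcal I_{\{W\ge t\}}]\to0$.

For the lower bound, fix $y\in\mathcal A$ and $s\ge t$. Let $p=\mathbb P(y(v_0)\ge s)$ and $N=\lfloor s/t\rfloor\ge s/(2t)$. Markov's inequality gives $p\le1/s$, so $Np\le1$. Take $w_j=1/N$ and $y_j=y$ for $j<N$. If some $Y_j\ge s$ with $j<N$, then $M_N\ge s/N\ge t$. Hence
$$\Psi_\mu(t)\ge1-(1-p)^N\ge Np-\tfrac12(Np)^2\ge\tfrac12Np\ge\frac{sp}{4t}.$$
Now take the supremum over $y$ and $s$.

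For the upper bound, fix a schedule and a finite $N$. Let $d=t/2\ge2$ and $\zeta_j=\min\{w_j(Y_j-d)_+,d\}$. By (9) with $s=d$, the event $\max_{k\le N}M_k\ge t$ implies $\sum_{j<N}\zeta_j\ge d$. The $\zeta_j$ are independent, and $\sum_j\mathbb E[\zeta_j]\le\sum_jw_j\le d/2$. For $w_j>0$ and $z>0$,
$$\mathbb P(\zeta_j>z)\le\mathbb P(Y_j\ge d+z/w_j)\le\omega_\mu(d)\,w_j/z.$$
Thus $\mathbb E[\zeta_j^2]=\int_0^d2z\,\mathbb P(\zeta_j>z)\,dz\le2d\,\omega_\mu(d)\,w_j$, which also holds when $w_j=0$. By Chebyshev's inequality,
$$\mathbb P\Big(\sum_{j<N}\zeta_j\ge d\Big)\le\frac{2d\,\omega_\mu(d)}{(d/2)^2}=\frac{16\,\omega_\mu(t/2)}t.\qquad∎$$

**Lemma 18.** *If $\mathcal V$ is a compact interval and $\mu$ is uniform on $\mathcal V$, then $\Psi_\mu(t)=(1-t/2)_+$ for $t\ge4/3$.*

**Proof.** The argument is given in Appendix B. ∎

### 4.2 Dependent Inputs

Without independence, $(M_k)$ need not be a martingale. Its coefficients are still deterministic, and this is enough.

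**Lemma 19.** *Under Assumption 4, every schedule and every finite $N$ satisfy*
$$\mathbb P\Big(\max_{k\le N}M_k\ge t\Big)\le\min\Big\{1,\ln\frac t{t-1}\Big\}.\tag{12}$$
*If each $v_k$ has a log-concave law and $t\ge2$, then*
$$\mathbb P\Big(\max_{k\le N}M_k\ge t\Big)\le e^{1-t}.\tag{13}$$
*For $\mathcal V=[0,\infty)$ and $\bar v=1$, each right-hand side is the supremum of the left-hand side over $N$, schedules, and input sequences of the stated kind.*

**Proof.** Let $T=\sum_{j<N}w_jY_j/(t-r_{j+1})$. Suppose $M_k\ge t$ for some $k\le N$. Then $\sum_{j<k}w_jY_j\ge t-r_k$ by (8). Also $0<t-r_{j+1}\le t-r_k$ for $j<k$. Hence $T\ge1$, and Markov's inequality bounds the probability in (12) by
$$\mathbb E[T]=\sum_{j<N}\frac{r_j-r_{j+1}}{t-r_{j+1}}\le\int_0^1\frac{dr}{t-r}=\ln\frac t{t-1}.\tag{14}$$

To prove (13), apply (9) with $s=t-1$. The event in (13) implies $\sum_{j<N}w_j(Y_j-s)_+\ge1$. By Lemma 7, this sum has mean at most $e^{-s}$, and Markov's inequality applies again.

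For sharpness, take $w_j=1/N$ and $y_j(v)=v$ for $j<N$. Only the first $N$ inputs matter.

Consider (12) with $t\ge e/(e-1)$, and let $p_j=w_j/(t-r_{j+1})$. By (14), $\sum_{j<N}p_j\le1$, so there are disjoint events $A_j$ with probabilities $p_j$. The inputs $v_j=\mathcal I_{A_j}/p_j$ have mean $1$, and $M_{j+1}=t$ on $A_j$. The probability is therefore at least $\sum_{j<N}p_j$. This is a Riemann sum that tends to $\ln\frac t{t-1}$ as $N\to\infty$. For $t<e/(e-1)$, the construction for the level $e/(e-1)$ gives probabilities tending to $1$.

Consider (13), and fix $0<p<e^{1-t}$. Let $U$ be uniform on $(0,1)$. Put $U_j=p\operatorname{frac}(U/p+j/N)$ if $U<p$, where $\operatorname{frac}$ is the fractional part, and put $U_j=U$ otherwise. Each $U_j$ is uniform, so $v_j=-\ln U_j$ is exponential with mean $1$. On $\{U<p\}$, the $i$-th smallest of $U_0,\dots,U_{N-1}$ is at most $pi/N$. On this event,
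$$M_N=\frac1N\sum_{j<N}v_j\ge-\ln p-\frac1N\ln\frac{N!}{N^N}.$$
The right-hand side tends to $1-\ln p>t$. So the probability is at least $p$ for large $N$. ∎

### 4.3 The Optimal Safety Bound

We can now state the main result.

**Theorem 20.** *Consider the system $\Sigma$ under Assumptions 3 and 4. Let $B$ be a concave supermartingale barrier function with levels $0<\delta<\Delta$, let $t=\Delta/\delta$, and let $x_0\in X_o$.*

**(a)** *If the inputs are i.i.d. with law $\mu$, then*
$$P_\infty(x_0)\le\Psi_\mu(t)\le1/t.$$
*For every $\mathcal V$, $\mu$, $\delta$ and $\Delta$, the supremum of $P_\infty(x_0)$ over all such systems equals $\Psi_\mu(t)$. Moreover, $\Psi_\mu$ satisfies (11), and $t\Psi_\mu(t)\to0$ as $t\to\infty$.*

**(b)** *In (a), if $\mu$ is log-concave, then $\Psi_\mu(t)\le e^{1-t}$. If $\mu$ is uniform on a compact interval $\mathcal V$ and $t\ge4/3$, then $\Psi_\mu(t)=(1-t/2)_+$.*

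**(c)** *Under any dependence between the inputs,*
$$P_\infty(x_0)\le\min\Big\{1,\ln\frac{\Delta}{\Delta-\delta}\Big\}.$$
*If in addition each input has a log-concave law and $t\ge2$, then $P_\infty(x_0)\le e^{1-t}$. Each bound equals the supremum of $P_\infty(x_0)$ over the systems and inputs to which it applies.*

**(d)** *If $t>\kappa$, no trajectory from $x_0$ reaches $X_u$. This holds for all $t>2$ if $\mathcal V$ is symmetric about $\bar v$, and for all $t>1$ if $\mathcal V=\mathbb R^m$.*

*The suprema in (a) and (c) do not change when restricted to regular planar systems.*

**Proof.** By Lemmas 14 and 10, there is a schedule, normalized as in (8), such that $\min\{B(x_k),\Delta\}\le\delta M_k$ along every trajectory from $x_0$. So $x_k\in X_u$ implies $M_k\ge t$, and
$$P_\infty(x_0)\le\lim_{N\to\infty}\mathbb P\Big(\max_{k\le N}M_k\ge t\Big).$$
The upper bounds and the properties of $\Psi_\mu$ in (a)–(c) follow from (10) and Lemmas 15, 17, 18 and 19. By (8), $M_k\le\kappa$ for all inputs. Together with Lemma 7, this gives (d).

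Conversely, take any normalized schedule and any finite $N$, and multiply the weights by $\delta$. Lemma 11 gives a regular planar system with a $(1,0)$-barrier function, which in particular satisfies (1). For this system, $P_\infty(x_0)\ge\mathbb P(\max_{k\le N}M_k\ge t)$. The claims about suprema now follow from (10) and Lemma 19. ∎

The main theorem of [10] is the inequality $P_\infty(x_0)\le1/t$ in part (a); its case $\delta=0$ follows by letting $\delta\downarrow0$. For a given $t$, the law with mass $1/t$ at $t$ and the remaining mass at $0$ has $\Psi_\mu(t)=1/t$ on $\mathcal V=[0,t]$. By part (a), no single law attains $1/t$ at arbitrarily large $t$.

**Remark 21 (Wasserstein Ambiguity).** Lemma 10 involves no probability, so it also tolerates errors in the mean. Suppose that each $v_k$ takes values in $\mathcal V$ and has a law within 1-Wasserstein distance $\eta$ of a log-concave law on $\mathcal V$ with mean $\bar v$. The functions $(y-s)_+$ with $y\in\mathcal A$ are $1/\varepsilon$-Lipschitz. The proof of (13) then gives $P_\infty(x_0)\le e^{1-t}+\eta/\varepsilon$ for $t\ge2$, under any dependence.

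**Remark 22 (Scope).** Part (d) shows that joint convexity together with invariance is a strong hypothesis. It asks for much more than convexity of each set $G(x,v)$. In the matrix example of [10], for instance, the worst-case barrier value after one step is $\operatorname{tr}X+2v_+$, which is not concave in $v$. That map is not convex, so neither Theorem 20 nor the theorem of [10] applies to it.

## 5 Numerical Examples

We evaluate the bounds on two systems. All numbers come from the formulas above and are rounded up.

**Example 23.** A reservoir with level $z$ is fed through a closing valve of capacity $q$. The supply $v\ge0$ has mean $1$, and the outflow is arbitrary:
$$q^+=q/2,\qquad z^+\in\big[0,\ z+\min\{q,v\}\big],\qquad(q,z)\in[0,\infty)^2.$$
This map is convex. The function
$$B(q,z)=z+\sum_{j\ge0}\min\{2^{-j}q,1\}$$
is concave and satisfies (1) with equality. Let $X_o=\{(256,0)\}$, so that $\delta=10$, and let $X_u=\{z\ge\Delta\}$. This one certificate gives the following bounds on $P_\infty$.

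| Inputs | Result | $\Delta=18$ | $\Delta=50$ | $\Delta=100$ |
|---|---|---|---|---|
| i.i.d. | [10] | 0.556 | 0.2 | 0.1 |
| i.i.d., log-concave | Theorem 20(b) | 0.450 | 0.0184 | $1.24\times10^{-4}$ |
| i.i.d., uniform on $[0,2]$ | Theorem 20(b) | 0.1 | 0 | 0 |
| dependent | Theorem 20(c) | 0.811 | 0.224 | 0.106 |
| dependent, each log-concave | Theorem 20(c) | 0.811 | 0.0184 | $1.24\times10^{-4}$ |

**Example 24.** Let $\mathcal X=\mathcal V=[0,\infty)$ and $\bar v=1$, and consider
$$x^+\in\big[0,\ x/2+\sqrt{xv}\,\big].$$
The map is convex, because $\sqrt{xv}$ is concave. Since $\sqrt x\le x/4+1$, the function $B(x)=x$ is a $(3/4,1)$-barrier function for $X_o=[0,4]$ and $X_u=[100,\infty)$. Here $\delta=L=4$ and $\Delta=100$.

For i.i.d. inputs, Kushner's estimate [11] with these parameters is $1-0.96\cdot0.99^N$, which exceeds $1/2$ from $N=65$ onward. For log-concave inputs with any dependence, Proposition 12 gives $P_N\le Ne^{-24}$. This is below $3.8\times10^{-5}$ at $N=10^6$.

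## 6 Conclusion

For convex stochastic difference inclusions with an invariant state space, a concave barrier function checked at the mean input is dominated by a scalar linear process with deterministic coefficients. Planar systems show that this reduction is exact over the class. It yields the optimal infinite-horizon bound for each i.i.d. input law, an exponential bound for log-concave laws, and optimal bounds under arbitrary dependence. Maps that are convex in the state and in the input separately, such as those with multiplicative noise, are not covered, and we leave their analysis open.

## A Proof of Lemma 11

Replace $w_i$ by $0$ for $i\ge N$. This leaves $M_0,\dots,M_N$ unchanged and keeps every $r_i$ nonnegative. Let $\theta=\sqrt{\alpha/2}$ and $d_i(c)=K(c-\theta^i)^2$ for $i\ge0$. Choose $K>0$ so large that
$$\tfrac\alpha2\,d_i(\theta^k)\ge\Delta\qquad\text{whenever }k\le N\text{ and }i\ne k.\tag{15}$$
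This is possible because $|\theta^k-\theta^i|\ge\theta^N(1-\theta)$ for such indices. Note also that $d_{i+1}(\theta c)=\frac\alpha2d_i(c)$.

*The system.* The state is $x=(c,s)$, where $c$ serves as a clock. Let $\sigma(x)=s-Kc^2$ and $\mathcal X=\{\sigma\ge0\}$, which is closed and convex. Define
$$g(c,v)=\inf_{i\ge0}\big\{w_iy_i(v)+\tfrac\alpha2d_i(c)\big\},\qquad B(x)=\inf_{i\ge0}\big\{\sigma(x)+d_i(c)+r_i\big\},$$
$$G(x,v)=\big\{x^+=(\theta c,s^+):\ 0\le\sigma(x^+)\le\alpha\sigma(x)+g(c,v)\big\}.$$
Take $x_0=(1,K)$ and $X_u=\{x\in\mathcal X:B(x)\ge\Delta\}$.

*Convexity and regularity.* Since $g\ge0$, each $G(x,v)$ is a nonempty segment in $\mathcal X$. Its defining inequalities read
$$\tfrac\alpha2Kc^2\le s^+\le\alpha s+\inf_{i\ge0}\big\{w_iy_i(v)+\tfrac\alpha2\big(d_i(c)-Kc^2\big)\big\}.$$
The left-hand side is convex, and the right-hand side is an infimum of affine functions. Hence $G$ is convex.

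The function $g$ is the minimum of $N$ continuous functions and a multiple of the squared distance from $c$ to $\{\theta^i:i\ge N\}$. So the endpoints of $G(x,v)$ are continuous.

Each $\sigma+d_i+r_i$ is affine and nonnegative on $\mathcal X$. Thus $B$ is concave, nonnegative and upper semicontinuous, and $X_u$ is closed. The term $i=0$ gives $B(x_0)\le\delta$.

*The barrier condition.* Let $x^+\in G(x,\bar v)$. Since $y_i(\bar v)=1$, for every $i$ we have
$$\begin{aligned}B(x^+)&\le\sigma(x^+)+d_{i+1}(\theta c)+r_{i+1}\\&\le\alpha\sigma(x)+w_i+\tfrac\alpha2d_i(c)+\tfrac\alpha2d_i(c)+r_{i+1}\\&=\alpha\big(\sigma(x)+d_i(c)+r_i\big)+\beta.\end{aligned}$$
Taking the infimum over $i$ gives (2).

*The trajectory.* Fix inputs with $\max_{k\le N}M_k\ge\Delta$, and always choose the upper endpoint of $G(x_k,v_k)$. The clock at time $k$ is $\theta^k$, and $\sigma(x_0)=0$. By (15),
$$\sigma(x_{k+1})\ge\alpha\sigma(x_k)+\min\{w_ky_k(v_k),\Delta\}\quad(k<N),\qquad B(x_k)\ge\sigma(x_k)+\min\{r_k,\Delta\}\quad(k\le N).$$
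If $w_ky_k(v_k)\ge\Delta$ for some $k<N$, then $B(x_{k+1})\ge\Delta$. Otherwise, induction gives $\sigma(x_k)\ge S_k$, and so $B(x_k)\ge\min\{M_k,\Delta\}$, for all $k\le N$. In both cases the trajectory reaches $X_u$ within $N$ steps. ∎

## B Proof of Lemma 18

After an affine change of the input, $\mathcal V=[-1,1]$ and $\mathcal A=\{v\mapsto1+bv:|b|\le1\}$. The choice $w_0=1$, $y_0(v)=1+v$ gives $\Psi_\mu(t)\ge(1-t/2)_+$.

For the upper bound, define
$$f(u)=\min\Big\{1,\ \max\Big\{1-2u,\ \frac{1-u}2,\ 0\Big\}\Big\}.$$
This function is nonincreasing, equals $1$ on $(-\infty,0]$, and is convex on $[0,\infty)$. Moreover, $f(t-1)=(1-t/2)_+$ for $t\ge4/3$. By the symmetry of $\mu$, the slopes $b$ can be absorbed into the weights. It therefore suffices to prove
$$\mathbb P\Big(\max_{0\le k\le N}\sum_{j<k}w_jv_j\ge u\Big)\le f(u)\qquad\text{for all }u\in\mathbb R,\ \ w_j\ge0,\ \ \sum_jw_j\le1.\tag{16}$$

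We use induction on $N$. The cases $N=0$, $u\le0$ and $u\ge1$ are immediate, so let $N\ge1$ and $0<u<1$. If $w_0=0$, the induction hypothesis applies directly. If $w_0=1$, the probability is $(1-u)/2\le f(u)$.

Otherwise, let $\rho=w_0/(1-w_0)$. Condition on $v_0$ and divide the remaining weights by $1-w_0$. By the induction hypothesis, the probability in (16) is at most
$$\mathbb E\,f\Big(\frac{u-w_0v_0}{1-w_0}\Big)=\mathbb E\,f\big(u+\rho(u-v_0)\big)=\frac1\rho\int_0^\rho H(z)\,dz,$$
where
$$H(z)=\frac{1-u}2f\big(u-z(1-u)\big)+\frac{1+u}2f\big(u+z(1+u)\big).$$
We show that $H\le f(u)$ on $[0,\infty)$. Let $z_0=u/(1-u)$. The function $H$ is convex on $[0,z_0]$ and nonincreasing on $[z_0,\infty)$, and $H(0)=f(u)$. So it remains to bound
$$H(z_0)=\frac{1-u}2+\frac{1+u}2\,f\Big(\frac{2u}{1-u}\Big).$$
If $u\ge1/3$, the last term vanishes, and $H(z_0)=f(u)$. If $u<1/3$, then
$$f\Big(\frac{2u}{1-u}\Big)=\max\Big\{\frac{1-5u}{1-u},\ \frac{1-3u}{2(1-u)}\Big\}\le\frac{1-3u}{1+u},$$
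since $(1-5u)(1+u)\le(1-3u)(1-u)$ and $1+u\le2(1-u)$. Hence $H(z_0)\le1-2u=f(u)$. This proves (16). ∎
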